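# Starvation in Lock-Free Retry Loops on a Fair Cache Line

Claude

*Autonomous unpublished manuscript*

**Abstract.** Atalar, Renaud-Goud and Tsigas showed that identical threads in a lock-free retry loop end up succeeding in turn, provided that there are no hardware conflicts, the start times are well spaced, and the parallel work is not a multiple of the retry length. We ask whether this fairness survives hardware conflicts, and show that it does not when the cache line serves requests first-come, first-served.

Take the CAS latency as the time unit. Let $P\ge3$ threads have retry length $R>1$ and constant parallel work $pw>R-1$.

- Every execution that keeps at least $R+1$ threads competing for each success becomes periodic. We express its throughput and its number of starving threads through one integer.
- In the contended range $pw\le(P-1)R$, outside a set of values of measure $O(R^2)$, some thread starves whatever the start times.
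- For all $P$ and $R$, the largest parallel work that allows starvation is exactly $\max\{(P-2)R,\ (P-3)(R+1),\ R+\lfloor P^2/4\rfloor-2\}$.
- Starvation persists when an adversary varies all durations within explicit ranges.

## 1. Introduction

Lock-freedom allows a thread to fail forever. This is usually blamed on a hostile scheduler or on hardware that favors some cores. One would not expect it when identical threads run on their own cores and the memory system serves them in order.

The model of Atalar, Renaud-Goud and Tsigas [ART15] supports this expectation. It distinguishes *logical conflicts*, where one retry invalidates another, from *hardware conflicts*, where Compare-And-Swap (CAS) instructions wait for the cache line. Logical conflicts are analyzed exactly, and lead to cyclic executions in which every thread succeeds once per period. Hardware conflicts are then represented by an average *expansion* added to every retry, which leaves the execution fair by construction.

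We keep both kinds of conflict exact and ask which threads succeed. The competing threads form a list whose head wins. A thread that returns from its parallel section enters this list at a place determined by timing. A busy cache line can lock that timing, so that all returning threads enter at the same place. The threads behind that place execute a CAS between any two successes and never succeed again.

Write $pw=R-1+V$ with $V>0$, in units of the CAS latency. For a first-come, first-served line we prove the following.

1. If $V\le R(P-R-2)$, every execution becomes periodic. Unless $\lceil V\rceil$ or $\lceil V\rceil-1$ has the form $b(P-b)$ for an integer $b$, every execution starves a thread.
2. Suppose that $P\ge2R+2$, $V\le\lfloor P^2/4\rfloor$, the threads start together, and $\lceil V\rceil-1$ does not have that form. Then **the number of starving threads is the distance from $\lceil V\rceil$ up to the next product $b(P-b)$**. Averaged over $V$, a third of the threads starve, up to $O(1)$.
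3. For all $P\ge3$ and $R>1$, we find the largest parallel work that allows starvation. For fixed $R$ it is quadratic in $P$, although linear parallel work already admits a failure-free execution.
4. Starvation does not depend on exact timing. Within explicit ranges, it occurs for every choice of the individual durations and start times.

Section 2 reviews related work and Section 3 states the problem. Section 4 solves the saturated executions, Section 5 gives the starvation threshold, and Section 6 treats variable durations. Section 7 discusses the consequences for back-off.

## 2. Related Work

The program and the platform assumptions come from [ART15]. Theorem 2 of that paper assumes that there are no hardware conflicts and that the parallel work is not a multiple of the retry length. It states that adding a thread to a cyclic execution leads to a cyclic execution of all the threads.

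The sequel [ART16] treats random parallel work through Little's law and a Markov chain. It identifies a highly contended mode in which CAS instructions run back to back. Our relation $b(P-b)\approx V$ is an exact counterpart of its Little's-law balance. Both papers estimate aggregate quantities, whereas we follow individual threads.

It is folklore that a lock-step schedule can starve a retry loop. Alistarh, Censor-Hillel and Shavit [ACS16] show that bounded lock-free algorithms are wait-free with probability one if, at each step, every thread is scheduled with probability bounded below. A first-come, first-served line is not such a scheduler. Our results show that equal access to the line cannot replace their hypothesis, even with some random noise in the durations.

Queues at memory locations appear in the model of Gibbons, Matias and Ramachandran [GMR98] and in the back-off analysis of Ben-David and Blelloch [BB17]. Bender et al. [B+26] construct primitives with logarithmic latency under queued writes and a stochastic scheduler. Dice, Hendler and Mirsky [DHM13] measure the fairness of CAS loops, and Ben-David, Scully and Blelloch [BSB19] study unfair schedules on NUMA machines. We know of no earlier count of starving threads, or starvation threshold, under fair hardware.

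## 3. Problem Statement

### 3.1 Running Program and Targeted Platform

Each of $P\ge3$ threads alternates between a parallel section of length $pw$ and a retry loop on one shared location. An attempt consists of a Read, critical work and a CAS, of lengths $rc$, $cw$ and $cc$. We set
$$cc=1,\qquad c=rc+cw>0,\qquad R=c+1,\qquad pw=c+V,$$
and assume $V>0$.

In [ART15], a CAS delays only the requests that start after it, Reads delay nothing, and a Read that follows a failed CAS is not delayed. We formalize this as follows.

- **(M1)** A thread that reads at time $u$ issues its CAS at $u+c$. The line executes CASes one at a time in order of issue, and is never idle while one waits.
- **(M2)** This CAS succeeds if and only if no earlier successful CAS ended strictly after $u$.
- **(M3)** A thread whose CAS fails at time $e$ reads again at $e$. We call this a *re-read*.
- **(M4)** A thread whose CAS succeeds at $e$ issues a Read at $e+pw$. Its very first Read is issued at an arbitrary *start time*. A Read issued at $x$ takes effect at the first instant $\ge x$ at which all CASes issued strictly before $x$ have ended. We call this a *fresh read*.

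We add a rule for ties. Among simultaneous reads, the re-read comes first, followed by the fresh reads in order of issue and then of thread number. CASes issued simultaneously follow the order of their reads.

A *barrier start* gives all threads the same start time. A thread *starves* if it succeeds only finitely often.

### 3.2 Examples and Issues

Let $P=8$, $R=3$ and $pw=10.5$. The table shows a steady state, with successes in bold.

| time | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 |
|---|---|---|---|---|---|---|---|---|---|---|---|---|
| CAS ends | **A** | B | C | X | Y | Z | **B** | C | D | X | Y | Z |
| reads | | B | C, D | X | Y | Z | | C | D, E | X | Y | Z |

Thread E succeeded at time $-6$ and issues its Read at $4.5$. By then B, C and D have issued their CASes, but X has not. So E reads at time $8$, ahead of X. Threads A to E take turns, while X, Y and Z starve. Theorems 1 and 2 imply that exactly three of these eight threads starve for every choice of start times.

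The difficulty is that the place of a returning thread depends on the length of the earlier lists, which in turn depends on where earlier threads returned. We must show that this feedback settles.

## 4. Execution with Hardware Conflicts

### 4.1 Setting

Two facts follow directly from the rules.

- **(F1)** No read takes effect strictly inside the execution of a CAS.
- **(F2)** A Read issued at $x$ takes effect at or after the end of any CAS issued before $x$, and at or before the start of any other CAS.

Let $s_1<s_2<\cdots$ be the end times of the successful CASes. *Round* $n$ is the interval $[s_n,s_{n+1})$, of length $d_n$, and round $0$ is the time before $s_1$. The *list* $\Lambda_n$ contains the threads that read in round $n$, in the order of their CASes. Positions are counted from $0$, and position $0$ is the *head*.

Let $b_n=|\Lambda_{n-1}|$, and let $t_n$ be the time at which the head of $\Lambda_n$ reads. Set $g_n=0$ if that read is fresh, and $g_n=1$ otherwise.

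**Lemma 1.** *The head of $\Lambda_{n-1}$ succeeds at $s_n$. The other members fail and re-read in round $n$, in the same order. Thus $\Lambda_n$ is obtained from $\Lambda_{n-1}$ by deleting the head and inserting the fresh readers.*

*Proof.* CASes are executed in the order of their reads, and the very first one succeeds. Suppose that the head of $\Lambda_{n-1}$ succeeds at $s_n$. The other members read before $s_n$ and finish after it, so they fail. The next CAS belongs to the first attempt that reads at or after $s_n$. No success has intervened, so it succeeds, at $s_{n+1}$. The failures precede it, so their re-reads lie in round $n$. ∎

In particular, round $n$ has $b_{n+1}-b_n+1$ fresh reads, and
$$d_n\ge\max(R,b_n),\qquad b_n\le b_{n+1}+g_n. \tag{1}$$

**Lemma 2.** *If every thread has read before $s_{n+1}$, the threads absent from $\Lambda_n$ are the winners at the times $s_j$ with $j\le n$ and $s_j+V>t_n$. Hence*
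$$P-b_{n+1}=\#\{j\le n:\ s_j+V>t_n\}. \tag{2}$$

*Proof.* By Lemma 1, a thread is absent exactly when it succeeded at some $s_j\le s_n$ and its next read takes effect at or after $s_{n+1}$. The CAS that ends at $s_{n+1}$ is issued at $t_n+c$. By (F2), the condition is $s_j+c+V>t_n+c$. ∎

Since $t_n\ge s_n$, it follows that
$$P-b_{n+1}\le\lceil V/y\rceil \tag{3}$$
whenever all rounds $j\ge1$ that meet $[s_n-V,s_n)$ last at least $y$.

For a given execution, define
$$b=\liminf b_n,\qquad \kappa=P-b,\qquad \theta_n=s_{n+1-\kappa}+V-s_n .$$
The winner at $s_{n+1-\kappa}$ issues its Read at $s_n+\theta_n+c$, and
$$\theta_{n+1}=\theta_n+d_{n+1-\kappa}-d_n. \tag{4}$$
The indices counted in (2) form an interval ending at $n$. This gives the following property.

**Property 1.** *For large $n$:*

*(a) If $\kappa\ge1$, then $b_{n+1}=b$ if and only if $s_n+\theta_n>t_n$.*

*(b) If $(b_n)$ is eventually constant, the winner at $s_{n+1-\kappa}$ is the only fresh reader of round $n+1$.*

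We call an execution *saturated* if $b_n\ge R+1$ for all large $n$.

**Lemma 3.** *In a saturated execution, the line is eventually never idle. For large $n$ we have $d_n=b_n$ and $t_n=s_n+g_n$. The re-reads of round $n$ occur at $s_n+1,\dots,s_n+b_n-1$, and each fresh read occurs at one of these times or at $s_n$.*

*Proof.* Consider an attempt of $\Lambda_n$ that reads at $u$. Each of the $b_n-1$ losers of $\Lambda_{n-1}$ has a CAS that precedes this attempt's CAS and ends at or after $u$. Indeed, either its failed CAS ends at or after $u$, or it re-read before $u$ and its new CAS ends at or after $s_{n+1}$.

The last of these CASes ends no earlier than $u+b_n-2\ge u+c$. So the line is not idle just before the attempt's CAS. The other claims follow from Lemma 1 and (F1). ∎

### 4.2 Cyclic Executions

**Theorem 1.** *In a saturated execution, $b_n$ is eventually equal to an integer $b\ge R+1$ with*
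$$b(P-b-1)<V\le b(P-b)+1. \tag{5}$$
*The throughput is $1/b$, and the number of starving threads is exactly*
$$N=\max\{0,\ b(P-b)-\lceil V\rceil\}.$$
*Eventually, successes are $b$ apart, and the other threads succeed in a fixed cyclic order with $b-1-N$ failures per operation.*

*Proof.* All indices below are large.

*The list length settles.* This is clear if $\kappa=0$. Let $\kappa\ge1$ and suppose that $b_{n+1}=b$, so that $\theta_n>g_n$. By Property 1(a) and induction, it suffices to show that $\theta_{n+1}>g_{n+1}$. By (1), there are two cases.

- If $b_n=b+1$, round $n$ has no fresh read. Then $g_n=1$, and (4) gives $\theta_{n+1}\ge\theta_n-1>0$.
- If $b_n=b$, round $n$ has one fresh read, and (4) gives $\theta_{n+1}\ge\theta_n>0$.

We are done if $\theta_{n+1}>1$. Otherwise $\theta_n\in(1,2]$ in the first case, while $\theta_n\in(0,1]$ and $g_n=0$ in the second. In both cases, exactly one read of round $n$ precedes $s_n+\theta_n$.

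By (F2), the Read issued at $s_n+\theta_n+c$ then takes effect between the first two CASes of $\Lambda_n$, that is, at $s_{n+1}$. Hence $g_{n+1}=0<\theta_{n+1}$.

*The insertion point settles.* Now $d_n=b$, and $\theta_n$ equals the constant $\theta=V-(\kappa-1)b$. We have $\theta>0$, by Property 1(a) if $\kappa\ge1$ and directly if $\kappa=0$. Equation (2) for round $n+1$ does not count $j=n+1-\kappa$, so $s_n+\theta\le t_{n+1}\le s_n+b+1$. This proves (5).

Let $p_n$ be the position of the fresh reader in $\Lambda_n$. It reads at $s_n+p_n$. If $m$ reads of round $n$ precede $s_n+\theta$, the next fresh reader waits for exactly $m$ CASes of $\Lambda_n$, so $p_{n+1}=m-1$.

Put $p=\min(\lceil\theta\rceil,b)-1$. If $\theta>b-1$, then $m=b$ and $p_{n+1}=p$. Otherwise exactly $p$ re-reads precede $s_n+\theta$, and
$$p_{n+1}=\begin{cases}p&\text{if }p_n\le p,\\ p-1&\text{if }p_n>p.\end{cases}$$
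In all cases $p_{n+2}=p$.

From then on, each round deletes the head and inserts one thread at position $p$. The last $b-1-p=N$ entries never change, so these threads starve. The winner at $s_j$ enters $\Lambda_{j+\kappa}$, fails $p$ times, and wins again at $s_{j+\kappa+p+1}=s_{j+P-N}$. ∎

### 4.3 Throughput and Number of Starving Threads

**Theorem 2.**

*(i) If $V\le R(P-R-2)$, every execution is saturated.*

*(ii) Let $P\ge2R+2$ and $V\le\lfloor P^2/4\rfloor$, and let $\beta$ be the largest integer with $\beta(P-\beta)\ge V$. The execution from a barrier start is saturated. It has $b=\beta$, except that it may have $b=\beta+1$ when $\lceil V\rceil-1=(\beta+1)(P-\beta-1)$.*

*Proof.* (i) By (1) and (3), eventually $b_n\ge P-\lceil V/R\rceil>R+1$.

(ii) We have $\beta\ge P/2\ge R+1$ and $b_1=P$. If $b_1,\dots,b_n\ge\beta$, then (1) and (3) give $P-b_{n+1}\le\lceil V/\beta\rceil\le P-\beta$. So $b_n\ge\beta$ for all $n$.

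If $b>\beta$, then $b(P-b)<V$, and (5) forces $b(P-b)=\lceil V\rceil-1$. Also $(\beta+1)(P-\beta-1)\le\lceil V\rceil-1$. Since $x(P-x)$ decreases strictly for $x\ge P/2$, this gives $b=\beta+1$. ∎

The range $pw\le(P-1)R$ is the one that [ART15] identifies as contended.

**Corollary 1.** *If $V\le R(P-R-2)$ and neither $\lceil V\rceil$ nor $\lceil V\rceil-1$ has the form $b(P-b)$, every execution starves a thread. This covers all $pw\in[0,(P-1)R]$ outside a set of measure at most $R^2+5R+2$.*

*Proof.* By (5), $N=0$ requires $\lceil V\rceil\in\{b(P-b),\,b(P-b)+1\}$. At most $2R+1$ distinct products lie in $[0,RP]$, since $k(P-k)\ge kP/2$ for $0\le k\le P/2$. They exclude measure at most $4R+2$. The conditions $V>0$ and $V\le R(P-R-2)$ exclude at most $R-1$ and $R^2+1$ more. ∎

**Corollary 2.** *Let $P\ge2R+2$, and let the constant $V$ be drawn uniformly from $(0,\lfloor P^2/4\rfloor]$. From a barrier start, the expected number of starving threads is $P/3+O(1)$.*

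*Proof.* Consecutive products $b(P-b)$ differ by $\delta=P-1,P-3,\dots$. As $\lceil V\rceil$ crosses such a gap, $N$ takes the values $\delta-1,\dots,0$, except that the first may be replaced by $0$. These values sum to $\sum\delta^2/2+O(P^2)=P^3/12+O(P^2)$. Divide by $\lfloor P^2/4\rfloor$. ∎

## 5. Starvation Threshold

We now drop the assumption of saturation.

### 5.1 Starving Executions

**Lemma 4.** *Let $2\le b\le P-1$ and $0\le p\le b-2$ be integers. Let $d=\max(R,b)$ if $p=0$, and $d=\max(R+1,b)$ otherwise. If $\theta=V-(P-b-1)d$ lies in $(p,p+1]$, then some start times make $b-1-p$ threads starve.*

*Proof.* Let $\kappa=P-b$, $\eta=\min(c,1)/b$ and $S_n=R+(n-1)d$. Start $b$ threads at $0,\eta,\dots,(b-1)\eta$, one thread at $c+(p+1)\eta$, and one at $S_n+\theta+c$ for each $1\le n<\kappa$.

We show by induction that the CASes of $\Lambda_{n-1}$ end at $S_n,\dots,S_n+b-1$, and that the $(b+n)$-th fresh read occurs at $S_n+p$. For $n=1$, the first $b$ Reads are not delayed, and the next one waits for exactly $p+1$ CASes.

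Assume the claim up to $n$. The next Read is issued at $S_n+\theta+c$, by a starting thread if $n<\kappa$ and by the winner at $S_{n+1-\kappa}$ otherwise. We have $t_n=S_n+\min(p,1)<S_n+\theta$. By (F2), neither this Read nor a later one takes effect in round $n$.

The head's CAS ends at $\max(S_n+b-1,\,t_n+c)+1=S_{n+1}$. The thread at position $l$ reads by $t_n+l$, so the other CASes follow without idle time.

Exactly $p+1$ reads of round $n$ precede $S_n+\theta$, and $S_n+\theta+c\le S_{n+1}+p$. The next fresh read therefore occurs at $S_{n+1}+p$, which completes the induction.

All insertions are at position $p$, so the last $b-1-p$ threads starve. ∎

### 5.2 Necessary Condition

Let $J(x,y)$ be the idle time of the line in $[x,y]$. The next lemma says that the idle time between two threads cannot grow while both remain in the loop.

**Lemma 5.** *Let two attempts of the same list, taken in list order, read at $u\le u'$ and finish at $e\le e'$. Let $\lambda=e-u-R\ge0$. Then*
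$$J(e,e')\le\max\{0,\ J(u,u')-\lambda\}.$$

*Proof.* Suppose that $J(e,e')>0$. Among the CASes executed in $[e,e']$, take the last one that is immediately preceded by idle time. Say it comes $h$ positions after the first attempt and has read time $u''\le u'$. It did not wait, so it ends at $u''+R$. Hence
$$J(e,e')=u''+R-e-h=u''-u-h-\lambda .$$
By (F1), no CAS straddles $u$ or $u''$. Each CAS executed in $[u,u'']$ fails, and its re-read occupies one of those $h$ positions. Thus $u''-u-h\le J(u,u'')\le J(u,u')$. ∎

Put $D_2=\max(R,2)$, and $D_b=\max(R+1,b)$ for $b\ge3$.

**Theorem 3.** *If a thread starves, then $b_n$ is eventually equal to an integer $b\in[2,P-1]$, and*
$$(P-b-1)\max(R,b)<V\le(P-b-1)D_b+b-1. \tag{6}$$

*Proof.* By Lemma 1, the starving threads eventually belong to every list and occupy its last positions, because a thread behind one of them never reaches the head. Let $Y$ be the first of them and $X$ the last. The head does not starve, so $b\ge2$. All indices below are large.

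*Step 1: round lengths.* For a starving thread $Z$, let $\sigma_n(Z)$ be the idle time between $s_n$ and its read in round $n$. Let $\varepsilon_n=J(s_n,t_n)\le\sigma_n(Z)$ and $\lambda_n=s_{n+1}-t_n-R$. Then $t_n=s_n+g_n+\varepsilon_n$, so
$$d_n=R+g_n+\varepsilon_n+\lambda_n.$$
Lemma 5, applied to the head and $Z$, gives
$$\sigma_{n+1}(Z)\le\max\{0,\ \sigma_n(Z)-\varepsilon_n-\lambda_n\}.$$
Hence $\sigma_n(Z)$ is non-increasing and $\varepsilon_n\to0$. Moreover, $\sigma_n(X)\to0$ or $\lambda_n\to0$.

If $\lambda_n>0$, the head's CAS starts when the preceding CAS, that of $X$, ends. In that case $d_n=b_n+\sigma_n(X)$. Together with $d_n\ge b_n$, both alternatives give
$$d_n=\max(R+g_n,\,b_n)+o(1). \tag{7}$$

*Step 2: the list length settles.* We claim that for every $j$,
$$s_j+V\notin(s_n-1,\ t_n]. \tag{8}$$
By (F1), the read of $X$ in round $n-1$ occurs by time $s_n-1$. If (8) failed, then by (F2) the winner at $s_j$ would read in round $n$ behind $X$, which is impossible.

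Taking $j=n$ gives $s_n+V>t_n$, so $\kappa\ge1$ by (2).

Suppose that $b_{n+1}=b$. Then $\theta_n>g_n$ by Property 1(a). By (1) and (7), we have $d_n\le\max(R,b)+g_n+o(1)$ and $d_{n+1-\kappa}\ge\max(R,b)$. So (4) gives $\theta_{n+1}>-1$.

By (8), this implies $s_{n+1}+\theta_{n+1}>t_{n+1}$, that is, $b_{n+2}=b$. Thus $b_n=b$ eventually.

*Step 3: the range of $V$.* The number $V$ is the sum of $\theta_n>0$ and $\kappa-1$ round lengths. This gives the lower bound in (6).

By (7), $d_n\le D_b+o(1)$. For $b=2$ this uses $g_n=0$, which holds because the only re-reader starves. It remains to show that $\limsup\theta_n\le b-1$. Let $y_n$ be the read time of $Y$ in round $n$.

Suppose first that $\sigma_n(Y)\to0$. The fresh reader of round $n+1$ is ahead of $Y$, so (F2) gives
$$s_n+\theta_n\le y_n\le s_n+b-1+\sigma_n(Y),$$
as required.

Suppose instead that $\sigma_n(Y)\to\sigma>0$. The thread just ahead of $Y$ in $\Lambda_n$ first becomes the head in some round $m\ge n$. Apply Lemma 5 to this thread and $Y$ in rounds $n+1,\dots,m$. It shows that the idle time between their consecutive CASes of $\Lambda_n$ is at least $\sigma_{m+1}(Y)\ge\sigma$.

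So the CAS of $Y$ never waits, and $y_{n+1}=y_n+R$. Since $s_n\le y_n$, the partial sums of $d_n-R\ge g_n\ge0$ are bounded. Hence $d_n\to R$, and eventually $g_n=0$.

The fresh reader of round $n+1$ is then its head, so $s_n+\theta_n+c\le t_{n+1}=s_n+R+o(1)$. This gives $\limsup\theta_n\le1\le b-1$. ∎

**Remark 1.** If $P\le R+1$, condition (6) implies $\kappa R-1<pw\le\kappa R+P-3$. As the CAS becomes negligible within a retry, the values of $pw/R$ that allow starvation shrink to integers. This is the case that Theorem 2 of [ART15] excludes.

### 5.3 Threshold

**Theorem 4.** *The largest parallel work for which some start times lead to starvation is*
$$pw^*=\max\bigl\{(P-2)R,\ \ (P-3)(R+1),\ \ R+\lfloor P^2/4\rfloor-2\bigr\}.$$
*If $P\ge4R$, the third term is the maximum, and starvation is possible for every $pw\in(R-1,\,pw^*]$.*

*Proof.* For each $b$, Lemma 4 with $p=b-2$ attains the right end of (6). So we maximize that right end over $2\le b\le P-1$. It is the larger of two expressions:

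- $b(P-b)-1$, whose maximum is $\lfloor P^2/4\rfloor-1$;
- $(P-3)R+1$ if $b=2$, or $(P-b-1)(R+1)+b-1$ if $b\ge3$. The latter decreases in $b$, and equals $(P-4)(R+1)+2$ at $b=3$.

Adding $c=R-1$ gives the formula. For $P=3$ the case $b=3$ is absent, but its term in $pw^*$ is $0$.

Let $P\ge4R$. Then $(P-3)R+1$ and $(P-4)(R+1)+2$ are both at most $P^2/4-2$, so the third term is the maximum.

For $P/2\le b\le P-1$ we have $b\ge R+1$, so Lemma 4 covers every $V\in(b(P-b-1),\,b(P-b)-1]$. The interval for $b=P-1$ starts at $0$. The interval for $b-1$ starts at $b(P-b)-(P-b)\le b(P-b)-1$. These intervals therefore cover $(0,\lfloor P^2/4\rfloor-1]$. ∎

## 6. Non-Constant Durations

We now let an adversary choose each duration separately, with $\gamma\ge1$ fixed and $R=c+1$ as before:

- each CAS lasts between $1$ and $\gamma$;
- each delay from a read to the issue of its CAS lies in $[c,c+1)$;
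- the parallel section after $s_j$ lasts $c+V_j$.

**Theorem 5.** *Let $\beta$ and $N\ge1$ be integers with $\max(R+3,P/2)\le\beta\le P-1$. Suppose that every $V_j$ lies in $[V^-,V^+]$, where*
$$V^-=\gamma\bigl((\beta+1)(P-\beta-1)+1\bigr)+1,\qquad V^+=\beta(P-\beta)-N.$$
*From a barrier start, at least $N$ threads starve. If also $N\ge P-\beta$ and $V^+\le R(P-R-4)$, this holds for all start times.*

*Proof.* Facts (F1) and (F2) still hold. Reads that are at least one unit apart lead to CASes in the same order. This applies to any two re-reads and, by (F1), to reads of different rounds. Hence Lemma 1 and (1) hold with the same proofs.

Redefine $t_n\ge s_n$ as the issue time of the head's CAS minus $c$. Then (2) holds with $V_j$ in place of $V$, and (3) holds with $V^+$.

*Eventually $b_n\ge\beta$.* For a barrier start, use the induction of Theorem 2(ii). Under the additional hypotheses, (3) with $y=R$ gives $b=\liminf b_n>R+3$, and (3) with $y=b$ gives $b(P-b-1)<V^+$. The concave function $x(P-x-1)$ is at least $V^+$ at both $x=R+3$ and $x=\beta-1$. So $b\ge\beta$.

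*Eventually the line is never idle.* Repeat the proof of Lemma 3, discarding the at most one loser that re-reads in $(u-1,u)$. The last remaining CAS ends no earlier than $u+b_n-3\ge u+c+1$, as needed. Consequently,
$$d_n\le\gamma b_n,\qquad t_n<s_n+\gamma+1.$$
The second bound holds because the head issues its CAS no later than the first re-reader does.

*Eventually $b_n\le\beta$.* Suppose that $B=\limsup b_n\ge\beta+1$. For large $n$ and $n-(P-B)\le j\le n$,
$$t_n-s_j<\gamma B(P-B)+\gamma+1\le V^-.$$
Then (2) gives $b_{n+1}\le B-1$ for all large $n$, a contradiction.

*Starvation.* Each late round now has exactly one fresh read. Put $\kappa=P-\beta$ and $j=n+1-\kappa$. The bounds on $V_j$, $t_n$ and the round lengths give
$$t_n<s_j+V_j\le s_n+\beta-N.$$
In particular, $N<\beta$.

The last $N$ re-readers of round $n$ read at or after $s_n+\beta-N$. So the Read issued at $s_j+c+V_j$ waits for the head's CAS, but for none of theirs. By (F2), it takes effect in round $n+1$, at least one unit before each of their next re-reads.

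Every late insertion therefore has at least $N$ threads behind it, and the last $N$ entries of the list never change. ∎

For example, take $P=64$, $c=2$, $\gamma=1.25$, $\beta=62$ and $N=16$. CAS latencies may vary over $[1,1.25]$, read-to-CAS delays over $[2,3)$, and parallel sections over $[83,110]$. Whatever these choices and the start times, at least a quarter of the threads starve.

## 7. Discussion

### 7.1 Undelayed Reads

Starvation also occurs if Reads take effect immediately, as they do in [B+26]. Take constant durations, an integer $b$ with $R+1\le b<P$, and $pw=(P-b)b+\theta$ with $0<\theta<b-1$. Let $S_n=R+(n-1)b$. Start $b$ threads at $0$, and one at each time $S_n+\theta$ for $1\le n\le P-b$.

Lemma 1 still holds. By induction, round $n$ starts at $S_n$, has re-reads at $S_n+1,\dots,S_n+b-1$, and has one fresh read at $S_n+\theta$. Indeed, the CAS at position $l$ is issued by $S_n+l+R\le S_n+b-1+l$, so the line stays busy. The last $b-1-\lfloor\theta\rfloor$ threads starve.

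### 7.2 Back-Off Tuning

The back-off of [ART15] pads the parallel section to a constant length near the throughput peak. For $pw\ge(P-1)R$, starting the threads $R$ apart gives an execution with no failure. If $P\ge4R$, however, Theorem 4 shows that starving executions also exist until $pw$ exceeds $R+\lfloor P^2/4\rfloor-2$.

Throughput is always at most $P/(pw+R)$. So for $P\ge4R$, any constant $pw>R-1$ that prevents starvation for all start times has throughput below $P/\lfloor P^2/4\rfloor\approx4/P$, against an optimum of $1/R$.

## 8. Conclusion

On a first-come, first-served cache line, hardware conflicts determine which threads succeed as well as how long a retry takes. We have described the steady state of every saturated execution, found the exact starvation threshold, and shown that starvation survives bounded changes in all durations.

These are results about the model. We have run no experiments, and real coherence protocols may reorder requests. We have also not shown that every unsaturated execution becomes periodic. A natural next question is how much reordering, or what back-off inside the retry loop, restores fairness at full throughput.
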